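\documentclass[envcountsame]{llncs}

\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}

\newcommand{\states}{\mathcal{X}}
\newcommand{\obs}{\widetilde{\omega}}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\Tset}{\mathfrak{T}}
\newcommand{\intT}{\mathrm{int}(\mathfrak{T})}
\newcommand{\Qs}{\mathcal{Q}_s}
\newcommand{\Qm}{\mathcal{Q}_s^{(m)}}
\newcommand{\Qp}{\mathcal{Q}_s^{+}}

\title{A Short Proof of the Limit Theorem for the Imprecise Estimator of a
Transition Rate Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Imprecise Rate Matrix Estimator}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit the set-valued estimator that Krak, Erreygers and De Bock proposed
for the rate matrix of a continuous-time Markov chain. Their main theorem
identifies it with a limit of discrete-time estimators based on the Imprecise
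Dirichlet Model. We give a short and self-contained proof of this theorem. The
proof rests on an exact identity: once their rows are rescaled by factors that
tend to one, the discrete-time estimators eventually all become the same set.
This identity also provides a closed form for the Hausdorff distance between
these estimators and their limit.
\end{abstract}

\section{Introduction}

A homogeneous continuous-time Markov chain (CTMC) with finitely many states is
governed by its \emph{transition rate matrix}~\cite{norris}. If the chain is
observed throughout a bounded time interval, this matrix can be estimated by
maximum likelihood~\cite{albert} or with conjugate Gamma priors~\cite{bladt}.

Krak, Erreygers and De Bock~\cite{krak} use a \emph{set} of such priors, and
arrive at a set $\Qs$ of rate matrices. To justify their hyperparameters, they
sample the observed path on a grid with $m$ steps, apply Walley's Imprecise
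Dirichlet Model (IDM)~\cite{walley}, and convert the outcome into a set $\Qm$ of
rate matrices. Their main result~\cite[Theorem~5]{krak} is that $\Qm$ converges
to $\Qs$.

Their proof, the only one we know of, has three stages. The structure of the
path is derived from a theorem on real-valued c\`adl\`ag functions~\cite{whitt}.
The sampled transition counts and durations are then shown to converge, by
matching indices and by Riemann integration, respectively. Finally, two set
inclusions are established separately, one by constructing a sequence of prior
parameters and the other by extracting a convergent subsequence of them.

In this work, we show that the moving sets $\Qm$ can be replaced by a single
fixed set. There are diagonal matrices $D_m$, converging to the identity, for
which $D_m\Qm$ is eventually \emph{independent of $m$}. One count over the cells
of the grid proves this, and the theorem then reduces to the fact that a constant
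sequence of sets converges to its closure. We work under the original hypotheses
and invoke no result from~\cite{krak} or~\cite{whitt}. All proofs are in the
appendix.

The identity is also of use when $m$ is finite. It gives the exact error that a
fine discretisation introduces, and shows that this error is of order $1/m$.

\section{A Brief Refresher on Paths and Set Limits}\label{sec:refresher}

Let $\states$ be a finite non-empty set of states. A path
$\obs\colon[0,\tmax]\to\states$ is \emph{c\`adl\`ag} if it is right-continuous
and has left limits. As $\states$ carries the discrete topology, this says that
every $t\in[0,\tmax]$ has an $\epsilon>0$ such that
\begin{equation}\label{eq:cadlag}
\obs\text{ is constant on }(t-\epsilon,t)\text{ and constant on }[t,t+\epsilon),
\end{equation}
where both intervals are intersected with $[0,\tmax]$. We call $t\in(0,\tmax]$ a
\emph{jump from $x$ to $y$} if $\obs(t-)=x\neq y=\obs(t)$. On an interval that
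has no jumps, except perhaps at its left endpoint, the restriction of $\obs$ is
continuous and hence constant.

All our matrices are real and indexed by $\states\times\states$, and $I$ is the
identity. A \emph{rate matrix} has rows that sum to zero and is non-negative off
the diagonal. A \emph{transition matrix} is non-negative with rows that sum to
one. The transition matrices form a compact set $\Tset$. Those with strictly
positive entries form its relative interior $\intT$, which is dense in $\Tset$.
For a matrix $D$ and a set $\mathcal{S}$ of matrices, we put
$D\mathcal{S}\coloneqq\{DQ\mid Q\in\mathcal{S}\}$.

Consider a sequence of non-empty sets $\mathcal{S}_m$ of matrices. Its
\emph{inner limit} consists of the limits of sequences with
$Q_m\in\mathcal{S}_m$, and its \emph{outer limit} consists of the limits of
subsequences of such sequences. When the two agree, their common value is the
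\emph{Painlev\'e--Kuratowski limit}~\cite[Chapter~4]{rockafellar}. It is
immediate that finitely many terms may be ignored, and that the limit of a
constant sequence $\mathcal{S},\mathcal{S},\ldots$ is the closure of
$\mathcal{S}$.

\section{Imprecise Estimation of a CTMC's Rate Matrix}

The setting of this section and of Section~\ref{sec:discrete} is that
of~\cite{krak}. Fix a c\`adl\`ag path $\obs\colon[0,\tmax]\to\states$ and a real
imprecision parameter $s\geq0$. For $x\neq y$, let $n_{xy}$ be the number of
jumps from $x$ to $y$. With $\ind{x}$ the indicator of $\{x\}$, let
\[
d_x\coloneqq\int_0^{\tmax}\ind{x}(\obs(t))\,\mathrm{d}t
\]
be the time spent in $x$. As in~\cite{krak}, every $d_x$ is assumed to be
positive.

For $A\in\Tset$, let $Q_A$ be the rate matrix with off-diagonal entries
\[
Q_A(x,y)\coloneqq\frac{sA(x,y)+n_{xy}}{d_x}\qquad(x\neq y).
\]
These are the posterior means that correspond to improper Gamma priors with
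shapes $sA(x,y)$ and rate zero. We will need the two sets
\[
\Qs\coloneqq\{Q_A\mid A\in\Tset\}
\qquad\text{and}\qquad
\Qp\coloneqq\{Q_A\mid A\in\intT\},
\]
the first of which is the estimator of Krak, Erreygers and De Bock.

\section{Discrete-Time Estimators and Scaling Relations}

We now describe the discrete-time estimators, and then relate them to $\Qs$.

\subsection{Discrete-Time Estimators}\label{sec:discrete}

For an integer $m\geq1$, let $\delta_m\coloneqq\tmax/m$. Sampling $\obs$ at the
multiples of $\delta_m$ produces, for all $x,y\in\states$, the counts
\[
n^{(m)}_{xy}\coloneqq\sum_{i=1}^{m}
\ind{x}\bigl(\obs((i-1)\delta_m)\bigr)\,\ind{y}\bigl(\obs(i\delta_m)\bigr)
\qquad\text{and}\qquad
n^{(m)}_{x}\coloneqq\sum_{y\in\states}n^{(m)}_{xy}.
\]
The IDM contains one prior for each $A\in\intT$, and its posterior mean is the
transition matrix with entries
\[
T^{(m)}_A(x,y)\coloneqq\frac{sA(x,y)+n^{(m)}_{xy}}{s+n^{(m)}_x}.
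\]
Passing from probabilities per step to rates per unit of time gives the set
\[
\Qm\coloneqq\Bigl\{\bigl(T^{(m)}_A-I\bigr)/\delta_m\Bigm|A\in\intT\Bigr\}.
\]
If $s=0$, a coarse grid can make a denominator vanish. We will see that this
happens for only finitely many $m$, so it has no bearing on the limit.

\subsection{Rescaling the Discrete-Time Estimators}

The entries in row $x$ of $(T^{(m)}_A-I)/\delta_m$ share the denominator
\[
d^{(m)}_x\coloneqq\delta_m\bigl(s+n^{(m)}_x\bigr),
\]
which does not involve $A$. We can therefore exchange it for $d_x$ in all the
elements of $\Qm$ at once, using the diagonal matrix $D_m$ with
$D_m(x,x)\coloneqq d^{(m)}_x/d_x$.

\begin{proposition}\label{prop:scaling}
The matrices $D_m$ converge to $I$, and $D_m\Qm=\Qp$ for all sufficiently
large $m$.
\end{proposition}

The limit theorem follows in a few lines.

\begin{theorem}[Krak, Erreygers and De Bock~\cite{krak}]\label{thm:main}
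As $m\to\infty$, the sets $\Qm$ converge to $\Qs$ in the sense of Painlev\'e and
Kuratowski.
\end{theorem}

Proposition~\ref{prop:scaling} also has a quantitative consequence, which is not
needed for the theorem. Let $H$ be the Hausdorff distance for the norm
$\lVert M\rVert\coloneqq\max_x\sum_y\lvert M(x,y)\rvert$, and let
$J_x\coloneqq\sum_{y\neq x}n_{xy}$ be the number of jumps out of $x$.

\begin{corollary}\label{cor:rate}
Suppose that $\lvert\states\rvert\geq2$. For all sufficiently large $m$,
\[
H\bigl(\Qm,\Qs\bigr)
=2\max_{x\in\states}\,(s+J_x)\,
\biggl\lvert\frac{1}{d^{(m)}_x}-\frac{1}{d_x}\biggr\rvert .
\]
This distance is $O(1/m)$, and it is of exact order $1/m$ if $s>0$.
\end{corollary}

\section{Discussion}

We have seen that, up to taking a closure, a fine discretisation changes the
estimator only through the time that is attributed to each state: $d_x$ becomes
$\delta_mn^{(m)}_x+s\delta_m$. The first term is the time spent in $x$ as
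measured on the grid. The second is the total duration of the $s$
pseudo-observations of the IDM, each of which lasts for one step. It plays the
part of the rate parameter of a Gamma prior, which explains why that parameter
is zero in the limit.

The facts about the path that we use are not new. That it has finitely many
jumps is a textbook property (compare~\cite[Section~12]{billingsley}). The
stabilisation of the transition counts, the convergence of the durations and the
formula for the off-diagonal entries of the elements of $\Qm$ all appear in the
appendix of~\cite{krak}. The behaviour of set limits under mappings is also a
standard subject~\cite[Chapter~4]{rockafellar}. Our contribution is to obtain
the counts and the durations from one count, and to reduce the theorem to a
constant sequence of sets. The inner and outer limits are then found together,
without following any prior parameters as $m$ grows.

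\appendix

\section{Proofs of Main Results}

\noindent\emph{Proof of Proposition~\ref{prop:scaling}.}
Each interval $(t-\epsilon,t+\epsilon)$ from~\eqref{eq:cadlag} contains no jump
other than possibly $t$. Finitely many of them cover $[0,\tmax]$, so the total
number $J$ of jumps is finite. For large $m$, each of the $m$ cells
$(a,b]=((i-1)\delta_m,i\delta_m]$ therefore contains at most one jump.

If a cell has no jump, then $\obs$ is constant on $[a,b]$. Such a cell records no
change of state, and for every $x$ it contributes equally to $\delta_mn^{(m)}_x$
and to $d_x$. If a cell has a jump at $t$, then $\obs(a)=\obs(t-)$ and
$\obs(b)=\obs(t)$. Such a cell records exactly that jump, and its contributions
to $\delta_mn^{(m)}_x$ and to $d_x$ both lie in $[0,\delta_m]$. Summing over the
cells gives
\begin{equation}\label{eq:count}
n^{(m)}_{xy}=n_{xy}\quad(x\neq y)
\qquad\text{and}\qquad
\bigl\lvert\delta_mn^{(m)}_x-d_x\bigr\rvert\leq J\delta_m .
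\end{equation}

Hence $d^{(m)}_x\to d_x>0$. This shows that $D_m\to I$, and that $\Qm$ is
defined for large $m$ even when $s=0$. For large $m$ and every $A\in\intT$, the
matrix $D_m(T^{(m)}_A-I)/\delta_m$ has, by~\eqref{eq:count}, the off-diagonal
entries
\[
\frac{d^{(m)}_x}{d_x}\cdot\frac{sA(x,y)+n_{xy}}{d^{(m)}_x}=Q_A(x,y).
\]
Its rows sum to zero, so it equals $Q_A$. Thus $D_m\Qm=\Qp$.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Since $D_m\to I$, also $D_m^{-1}\to I$. Along any subsequence, we therefore have
$Q_m\to Q$ if and only if $D_mQ_m\to Q$. So the sets $\Qm$ have the same inner
limit and the same outer limit as the sets $D_m\Qm$. The latter eventually equal
$\Qp$, so both limits are the closure of $\Qp$. This closure is $\Qs$, because
$A\mapsto Q_A$ is continuous and $\intT$ is dense in the compact set
$\Tset$.\qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:rate}.}
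Taking closures does not affect $H$, so for large $m$
Proposition~\ref{prop:scaling} lets us replace $\Qm$ by $D_m^{-1}\Qs$. Put
$r_x(M)\coloneqq\sum_y\lvert M(x,y)\rvert$. Then
\[
r_x(Q_A)=\frac{2\bigl(s(1-A(x,x))+J_x\bigr)}{d_x},
\]
and $A(x,x)=0$ is possible because $\lvert\states\rvert\geq2$. The maximum of
$r_x$ is therefore $2(s+J_x)/d_x$ on $\Qs$, and $2(s+J_x)/d^{(m)}_x$ on
$D_m^{-1}\Qs$. As $r_x$ is $1$-Lipschitz, these maxima differ by at most the
Hausdorff distance, which proves `$\geq$' in the stated formula. For `$\leq$',
pair each $Q\in\Qs$ with $D_m^{-1}Q$ and note that
\[
r_x\bigl(D_m^{-1}Q-Q\bigr)
=\biggl\lvert\frac{d_x}{d^{(m)}_x}-1\biggr\rvert\,r_x(Q)
\leq2(s+J_x)\,\biggl\lvert\frac{1}{d^{(m)}_x}-\frac{1}{d_x}\biggr\rvert .
\]

Finally, $\sum_xn^{(m)}_x=m$ and $\sum_xd_x=m\delta_m$, so the differences
$d^{(m)}_x-d_x$ have average $s\delta_m$. Together with~\eqref{eq:count}, this
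gives
\[
s\delta_m\leq\max_{x\in\states}\,\bigl\lvert d^{(m)}_x-d_x\bigr\rvert
\leq(s+J)\delta_m .
\]
Both claims about the order follow, since $d^{(m)}_xd_x\to d_x^2>0$ and
$\delta_m=\tmax/m$.\qed

\end{document}
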